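\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb F}
\newcommand{\Z}{\mathbb Z}
\DeclareMathOperator{\Nm}{Nm}

\begin{document}
\title{Balanced Switches and Locked Matrices\\ in Binary Orthogonal Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Local search over $n\times r$ binary orthogonal matrices uses balanced switches, which change signs in one column and keep it orthogonal to the others. We ask how large the switches must be for the search to reach the feasible set. A parity invariant always excludes half of that set. We prove that parity is the only obstruction for large $n$, and that the switch size needed is $r^{(1/2+o(1))r}$. In contrast, for fixed $r$, switches of size four connect all but an exponentially small fraction of each parity class. The lower bound comes from binary orthogonal matrices with $r^{(1/2-o(1))r}$ rows in which every column is determined, up to sign, by the other $r-1$. No such matrix can have more than $r^{r/2}e^{O(r)}$ rows. The same matrices admit no move that alters a bounded number of columns and fewer than $r^{\Omega(r)}$ entries.
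\end{abstract}

\section{Introduction}

Sign matrices with orthogonal columns serve as hash codes, measurement matrices, and experimental designs. Choosing the best one for an objective $f$ means solving
\[
 \min f(X)\qquad\text{s.t.}\qquad
 X\in\mathcal F(n,r):=\{X\in\{-1,1\}^{n\times r}:X^\top X=nI_r\}.
\]
We assume $r\ge4$, so that feasibility forces $4\mid n$.

The penalty method of Lv and Xiao \cite{LX} ends with a local search inside $\mathcal F(n,r)$. Given a feasible $B$, they call a nonempty set $T$ of rows \emph{balanced} for column $p$ if
\begin{equation}\label{eq:bal}
 \sum_{i\in T}B_{ip}B_{iq}=0\qquad\forall q\ne p.
\end{equation}
Negating $B_{ip}$ for $i\in T$ is a \emph{switch} of size $|T|$. Switches are exactly the changes to one column that preserve feasibility, and their neighborhood $\mathcal N_m(B)$ consists of those of size at most $m$. How large must $m$ be for the search to be able to reach the other feasible points? Three examples set the scale.

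\begin{example}[Parity]
Two columns of $B$ differ in $n/2$ places, an even number. Hence $\prod_iB_{ip}$ does not depend on $p$; call it the \emph{parity} of $B$. By \eqref{eq:bal}, balanced sets have even size, so switches preserve parity. Negating a row reverses it. Thus half of $\mathcal F(n,r)$ is always out of reach.
\end{example}

\begin{example}[Small switches]\label{ex:small}
Let $\sigma_p$ negate the $p$th coordinate of a vector. Two rows $x,\sigma_px$ are balanced for column $p$, and switching them \emph{exchanges} them. Two rows $x,-\sigma_px$ are also balanced, and give a \emph{pair switch}. Finally, fix all coordinates except $p,q,q'$. The four rows with a given value of $x_px_qx_{q'}$ are balanced for column $p$. This \emph{cube switch} replaces them by the four rows with the opposite value.
\end{example}

\begin{example}[Repeated Hadamard matrices]\label{ex:had}
Stack copies of a Hadamard matrix of order $r$. Its rows are linearly independent, so a balanced set contains equally many copies of each. Every switch therefore has size at least $r$.
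\end{example}

Call $\mathcal F(n,r)$ \emph{$m$-connected} if any two of its members of equal parity are joined by switches of size at most $m$. We study the thresholds
\begin{align*}
 m^*(r)&:=\min\{m:\ \mathcal F(n,r)\text{ is $m$-connected for all sufficiently large }n\},\\
 n^*(r)&:=\min\{n_0:\ \mathcal F(n,r')\text{ is $n$-connected whenever }n\ge n_0,\ 4\le r'\le r\}.
\end{align*}
The second places no limit on the size of a switch.

\subsection{Related work}

Lv and Xiao \cite{LX} show that their search preserves feasibility and terminates, but do not ask which points it can reach. Switching operations and trades have been studied for square Hadamard matrices \cite{Or,OW,CES}. Our regime is $n\gg r$, where $|\mathcal F(n,r)|$ is known asymptotically \cite{dLL,Da}. We know of no earlier upper bound on either threshold, and of no lower bound on $m^*(r)$ beyond Example~\ref{ex:had}.

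Connecting tables with fixed margins is the subject of Markov bases \cite{DS}. Arbitrarily complicated moves can be forced by choosing the margins suitably \cite{DO}. Here the Gram matrix is fixed at $nI_r$ and a move may touch only one column. Our upper bound uses the standard fact that a lattice basis connects tables whose entries are all large; see \cite{DES}.

The closest quantitative result is due to Alon and V\~u \cite{AV}. Building on H{\aa}stad \cite{Ha}, they showed that the largest degree of an indecomposable regular multi-hypergraph on $r$ vertices is $r^{(1/2+o(1))r}$. The determinant argument in Lemma~\ref{lem:avg} is the usual one for upper bounds in that problem; see also \cite{AB}. Their lower bound rests on extremely ill-conditioned matrices, whereas all singular values of a matrix in $\mathcal F(n,r)$ are equal. We must also block all $r$ columns at once, because a switch in one column can release the others. Our construction is different, although the exponent $1/2$ has the same origin as theirs: a typical subset of a $D$-element set has size $D/2$. Lemma~\ref{lem:flats} produces a Nikodym-type set for affine subspaces; compare \cite{GKS} for lines.

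\subsection{Contributions}

Our main result, Theorem~\ref{thm:main}, is
\[
 m^*(r)=r^{(1/2+o(1))r},\qquad n^*(r)=r^{(1/2+o(1))r}.
\]
It combines two statements.
\begin{enumerate}
\item[i.] With $M_r:=4(r/4)^{r/2}$, the set $\mathcal F(n,r)$ is $M_r$-connected for $n\ge2r^212^rM_r$. Switches of size four suffice for almost all feasible matrices as $n\to\infty$.
\item[ii.] There are feasible matrices with $r^{(1/2-o(1))r}$ rows whose only switches negate an entire column. They exist for every large power of two $r$, and for a sequence of values of $r$ whose consecutive ratios tend to one. They also resist moves in any bounded number of columns.
\end{enumerate}

\subsection{Organization}

Section~2 describes the lattice obstruction. The upper bounds are in Section~3 and the construction is in Section~4. Section~5 derives the thresholds and the consequences for local search, and Section~6 lists what remains open.

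\section{Preliminaries}

For $B\in\mathcal F(n,r)$ and $x\in\{-1,1\}^r$, let $\nu_B(x)$ be the number of rows of $B$ equal to $x$. Let $\Lambda(B):=B^\top\Z^n$ be the lattice generated by the rows. It contains $B^\top B_{\cdot p}=ne_p$, where $e_p$ is the $p$th unit vector. We call $B$ \emph{locked} if
\[
 \Lambda(B)\cap\Z e_p=n\Z e_p,\qquad p=1,\ldots,r.
\]

\begin{lemma}\label{lem:lock}
Let $B\in\mathcal F(n_0,r_0)$ be locked. Let $X\in\mathcal F(n,r)$ with $r\ge r_0$, and suppose that the first $r_0$ entries of each row of $X$ form a row of $B$. Then every switch of $X$ in a column $p\le r_0$ has size divisible by $n_0$.
\end{lemma}

\begin{proof}
If $T$ is balanced, then $\sum_{i\in T}X_{ip}X_{i\cdot}=|T|e_p^\top$. The first $r_0$ coordinates give $|T|e_p\in\Lambda(B)$.
\end{proof}

Taking $X=B$ shows that $\pm B_{\cdot p}$ are the only sign vectors orthogonal to all the other columns of a locked matrix.

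\section{Connectivity by Balanced Switches}

Call $B\in\mathcal F(n,r)$ \emph{central} if
\[
 \sum_x|\nu_B(x)-n2^{-r}|\le E:=\frac{n}{r6^r}.
\]
Large switches will make a matrix central, and small switches will then connect central matrices.

\begin{lemma}\label{lem:avg}
If $n\ge2r^212^rM_r$, then every $B\in\mathcal F(n,r)$ is joined to a central matrix by switches of size at most $M_r$.
\end{lemma}

\begin{proof}
Fix $p$ and put $v_x=(x_px_q)_{q\ne p}\in\{-1,1\}^{r-1}$. The vector $\nu=\nu_B$ lies in the cone
\[
 \Big\{c\ge0:\ \sum_xc(x)v_x=0\Big\}.
\]
An extreme ray is supported on a minimally dependent family of $t$ vectors $v_x$, with $2\le t\le r$. Choose $t-1$ coordinates on which this family has rank $t-1$. The signed maximal minors of the resulting $(t-1)\times t$ sign matrix span the ray's line, so they have a common sign. Each is divisible by $2^{t-2}$. Their sum is the determinant obtained by adding a row of ones, whose absolute value is at most $t^{t/2}$. The ray therefore has an integer generator of $\ell_1$ norm at most $2^{2-t}t^{t/2}\le M_r$.

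By Carath\'eodory's theorem, $\nu=\sum_j\lambda_jc_j$ with $\lambda_j\ge0$ and at most $2^r$ such generators. Set $\mu=\sum_j\lfloor\lambda_j/2\rfloor c_j$. Since $\mu\le\nu$, we can choose disjoint sets of rows, of which $\lfloor\lambda_j/2\rfloor$ have row counts $c_j$. Each is balanced for column $p$. Switching them in turn gives the row counts $\nu'=\nu-\mu+\mu\circ\sigma_p$, and
\[
 \big\|\nu'-\tfrac12(\nu+\nu\circ\sigma_p)\big\|_1\le2\|\nu/2-\mu\|_1\le2^{r+1}M_r.
\]
Do this for $p=1,\ldots,r$. The averaging maps $\nu\mapsto\frac12(\nu+\nu\circ\sigma_p)$ are nonexpansive in $\ell_1$, and their composition sends $\nu_B$ to the constant $n2^{-r}$. The accumulated error is at most $r2^{r+1}M_r\le E$.
\end{proof}

\begin{lemma}\label{lem:central}
Central matrices of equal parity are joined by switches of size at most four.
\end{lemma}

\begin{proof}
Let $B,B'$ be the matrices and $g=\nu_{B'}-\nu_B$, so $\|g\|_1\le2E$. Identify a sign vector with the set $S$ of its negative coordinates, and put $g^\#(S)=\sum_{S'\supseteq S}g(S')$. Equality of the two Gram matrices gives
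\begin{equation}\label{eq:mom}
 g^\#(\emptyset)=0,\qquad 2g^\#(\{p,q\})=g^\#(\{p\})+g^\#(\{q\})\quad(p\ne q).
\end{equation}
Equality of the parities shows that every $g^\#(\{p\})$ is even.

A pair switch changes the number of negative entries in one column by $2$ or $-2$, as we choose. Subtracting from $g$ the count changes of at most $rE$ pair switches therefore leaves a function $g_1$ with $g_1^\#(\{p\})=0$ for all $p$, and $\|g_1\|_1\le2E+4rE\le5rE$. This function still satisfies \eqref{eq:mom}, so $g_1^\#(S)=0$ for $|S|\le2$. M\"obius inversion gives
\[
 g_1=\sum_{|S|\ge3}g_1^\#(S)\psi_S,\qquad
 \psi_S(S'):=(-1)^{|S\setminus S'|}\mathbf 1_{S'\subseteq S}.
\]
Each $\psi_S$ is the sum of the count changes of $2^{|S|-3}$ cube switches, and
\[
 \sum_S|g_1^\#(S)|2^{|S|-3}\le3^r\|g_1\|_1/8.
\]
Hence $g$ is a sum of the count changes of at most $rE+\frac58r3^rE\le\frac34r3^rE$ small switches. Each lowers a given count by at most one. Initially every count is at least $n2^{-r}-E=(r3^r-1)E$. All counts thus stay positive, and the switches can be performed.

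We arrive at a row permutation of $B'$ in which every sign vector occurs. Regard the rows as labeled objects, adjacent when they differ in one coordinate. This graph is connected, so the transpositions along its edges generate all permutations. Those transpositions are the exchanges of Example~\ref{ex:small}.
\end{proof}

Switches are reversible and $M_r\ge4$, so the two lemmas prove the upper bound.

\begin{theorem}\label{thm:upper}
If $n\ge2r^212^rM_r$, then $\mathcal F(n,r)$ is $M_r$-connected.
\end{theorem}

\begin{corollary}\label{cor:typ}
Fix $r$ and let $n\to\infty$ through multiples of four. In each parity class, all but a fraction $e^{-\Omega(n)}$ of the matrices are joined to one another by switches of size at most four.
\end{corollary}

\begin{proof}
By Hoeffding's inequality, a uniform sign matrix violates the centrality inequality with probability $e^{-\Omega(n)}$. By de Launey and Levin \cite{dLL}, it is feasible with probability $(1+o(1))2^{(r-1)^2}(2\pi n)^{-r(r-1)/4}$. The parity classes have equal size. Apply Lemma~\ref{lem:central}.
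\end{proof}

\section{Locked Matrices with Superexponentially Many Rows}

We build rows from functions $x:\F_2^D\to\{-1,1\}^4$. Put $\chi_w(t)=(-1)^{w\cdot t}$ and $\widehat x(w)=2^{-D}\sum_tx(t)\chi_w(t)$, and write $|w|$ for the Hamming weight. At most frequencies $u$, the coefficients $\widehat x(u)$ will obey a congruence modulo a large prime, with a different prime for each $u$. Imposing the congruence creates unwanted coefficients. We send these to the remaining frequencies, where extra rows restore exact orthogonality.

Fix $\varepsilon\in(0,1/10)$. In this section $D$ is even and sufficiently large, and constants may depend on $\varepsilon$. Set
\[
 \Delta=\lceil\sqrt{D/\varepsilon}\,\rceil,\quad \kappa=D/2-\Delta,\quad
 d=\lfloor(1-3\varepsilon)D/2\rfloor,\quad N=2^d,
\]
\[
 \mathcal U=\{u\in\F_2^D:\ \kappa\le|u|\le\kappa+2\Delta\}.
\]
Chebyshev's inequality gives $|\mathcal U|\ge(1-\varepsilon)2^D$.

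\subsection{Affine subspaces that leave the middle layers}

The \emph{level} of a nonzero $v\in\F_2^d$ is the index of its last nonzero coordinate. Given $\delta>0$, put $\tau(v)=\min\{\delta,2^{-l}\}$ when $v$ has level $l$.

\begin{lemma}\label{lem:flats}
There is $\delta\in(0,1/16]$, depending only on $\varepsilon$, with the following property. Each $u\in\mathcal U$ has a list $\Phi_u$ of $|u|!$ injective linear maps $\F_2^d\to\F_2^D$ such that
\begin{enumerate}
\item[i.] $|u+\phi(v)|<\kappa$ for all $\phi\in\Phi_u$ and $v\ne0$;
\item[ii.] for every $w\in\F_2^D$,
\begin{equation}\label{eq:load}
 \sum_{u\in\mathcal U}\frac1{|u|!}\sum_{\phi\in\Phi_u}\ \sum_{v\ne0:\ u+\phi(v)=w}\tau(v)^2\le\frac1{64}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\eta=\varepsilon/20$ and $\xi=2^{\eta/(1+\eta)}-1\in(0,1)$, and define
\[
 L_l=\big\lceil(1+\eta)\big(l+2\Delta\log_2(1/\xi)\big)\big\rceil=(1+\eta)l+O(\sqrt D).
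\]
For large $D$ we have $L_d\le(1-\varepsilon)\kappa$. A Hamming ball of radius $2\Delta$ in $\F_2^{L_l}$ has at most $\xi^{-2\Delta}(1+\xi)^{L_l}\le2^{L_l-l}$ points. As in the Gilbert--Varshamov argument, we can therefore choose $b_1,\ldots,b_d\in\F_2^\kappa$ so that $b_l$ is supported on the first $L_l$ coordinates and has distance more than $2\Delta$ from the span of its predecessors. Then $b(v):=\sum_lv_lb_l$ has weight more than $2\Delta$ for every $v\ne0$.

For each ordering of the support of $u$, define $\phi(v)$ by placing $b(v)$ on the first $\kappa$ positions of that ordering. These maps form $\Phi_u$. Since $|u+\phi(v)|=|u|-|b(v)|$, item (i) holds.

Fix $w$ and $v\ne0$, and let $j=|b(v)|$. If $u+\phi(v)=w$, then the support of $u$ contains that of $w$ and has size $k=|w|+j\ge\kappa$. There are at most $\binom{D-k+j}{j}$ such $u$. For each, the equation holds for a fraction $1/\binom kj$ of the orderings. The coefficient of $\tau(v)^2$ in \eqref{eq:load} is thus at most
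\[
 \rho(j):=\binom{\kappa+2\Delta+j}{j}\Big/\binom\kappa j.
\]
Let $\Sigma_l$ be the sum of $\rho(|b(v)|)$ over all $v$ of level $l$. We claim that
\begin{equation}\label{eq:sigma}
 \Sigma_l\le Cl\theta^l,\qquad\text{where }\theta:=4^{1+2\eta}e^{-\varepsilon/6}\in(2,4)
\end{equation}
and $C$ is independent of $D$. Write $L=L_l$. Choose $C_1$ so that $L+\Delta\le(1+2\eta)l$ whenever $l>C_1\sqrt D$.

If $l\le C_1\sqrt D$, then $j\le L=O(\sqrt D)$ and
\[
 \rho(j)\le\Big(1+\frac{2\Delta+j}{\kappa-j}\Big)^j=O(1).
\]
Hence $\Sigma_l=O(2^l)$.

Now let $l>C_1\sqrt D$. Since $j\le\kappa$, we have $\binom{\kappa+2\Delta+j}j\le4^\Delta\binom{\kappa+j}j$. Therefore, for $1\le j\le L$,
\[
 \binom Lj\rho(j)\le4^\Delta\binom{L+j}j\prod_{i=0}^{j-1}\frac{1+j/(\kappa-i)}{1+j/(L-i)}.
\]
As $L-i\le(1-\varepsilon)(\kappa-i)$, the $i$th factor is at most $1-\varepsilon y/(1+y)$, where $y=j/(L-i)$. If $j\ge L/2$, each factor is at most $1-\varepsilon/3$, and $\binom{L+j}j\le4^L$. If $j<L/2$, each factor is at most one, and $\binom{L+j}j\le2^{3L/2}$. In both cases the right side is at most $4^{L+\Delta}e^{-\varepsilon L/6}\le\theta^l$. At most $\binom Lj$ vectors $v$ of level $l$ have $|b(v)|=j$. Summing over $j\le L\le2l$ proves \eqref{eq:sigma}.

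The left side of \eqref{eq:load} is consequently at most $C\sum_{l\ge1}l\theta^l\min\{\delta,2^{-l}\}^2$. This bound does not involve $D$. Since $\theta<4$, it tends to zero with $\delta$ by dominated convergence.
\end{proof}

We fix this value of $\delta$.

\subsection{Primes and blocks of rows}

Identify $z=(z_0,z_1,z_2,z_3)\in\mathbb R^4$ with $\sum_iz_i\zeta^i$ in $\mathbb R[\zeta]/(\zeta^4+1)$. Then $R=\Z^4$ is the ring of integers of the eighth cyclotomic field, and multiplication by $\zeta$ is a signed cyclic shift. Let $z\mapsto\bar z$ send $\zeta$ to $\zeta^{-1}$, and put $\omega=\zeta+\zeta^{-1}$, so that $\omega^2=2$. Write $[z]$ for the matrix of multiplication by $z$. Its columns are the vectors $\zeta^iz$, and $[z]^\top=[\bar z]$. Hence
\begin{equation}\label{eq:orbit}
 \sum_{i=0}^3(\zeta^iz)(\zeta^iz)^\top=[z\bar z],\qquad z\bar z=\|z\|_2^2+s(z)\omega,
\end{equation}
where $s(z)=z_0z_1+z_1z_2+z_2z_3-z_3z_0$. Note that $|s(z)|\le\|z\|_2^2$. If all coordinates of $z$ are odd integers, then
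\begin{equation}\label{eq:odd}
 \|z\|_2^2\equiv4\pmod8,\qquad s(z)\equiv2\pmod4.
\end{equation}
The second congruence holds because the four odd terms of $s(z)$ have product $-1$ modulo $4$. For $y_+=(1,1,1,1)$ and $y_-=(1,-1,1,-1)$ we have $y_\pm\bar y_\pm=4\pm2\omega$.

Let $\mathcal O=\{z\in\mathbb R^4:\|2z-(1-\delta,0,0,0)\|_1<\delta\}$. Every complex conjugate of an element $\pi\in R\cap N\mathcal O$ has absolute value between $\frac78\cdot\frac N2$ and $\frac N2$. Write $\pi\bar\pi=a+b\omega$. The squares of these absolute values are $a\pm b\sqrt2$, so
\begin{equation}\label{eq:size}
 2|b|\le a\le N^2/4,\qquad N^4/32\le\Nm(\pi)=a^2-2b^2\le N^4.
\end{equation}
Call $\pi\in R\cap N\mathcal O$ \emph{admissible} if its norm $\Nm(\pi)$ is a rational prime.

\begin{lemma}\label{lem:primes}
The admissible elements have at least $cN^4/\log N$ distinct norms, for a constant $c>0$.
\end{lemma}

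\begin{proof}
We use the following case of Mitsui's prime number theorem \cite{Mi}, as formulated in \cite[Theorem~1.2.1]{Kai}. For a fixed nonempty bounded open convex set $\mathcal O\subset\mathbb R^4$, the sum of $\log\Nm(\pi)$ over the prime elements of $R$ in $N\mathcal O$ is $(c_{\mathcal O}+o(1))N^4$, with $c_{\mathcal O}>0$.

Thus $N\mathcal O$ contains $\Omega(N^4/\log N)$ prime elements. Two of them that generate the same ideal differ by a unit whose conjugates are bounded by $2$, and there are finitely many such units. At most four prime ideals have a given norm. Finally, only $O(N^2)$ integers below $N^4$ are proper prime powers.
\end{proof}

For a finite list $\mathcal X$ of functions $\F_2^D\to\{-1,1\}^4$, with repetitions allowed, define
\[
 G_{\mathcal X}(w,w')=\sum_{x\in\mathcal X}\widehat x(w)\widehat x(w')^\top.
\]

\begin{lemma}\label{lem:block}
Let $\pi$ be admissible with norm $P$, let $u\in\mathcal U$, and let $\phi\in\Phi_u$. There is a list $\mathcal X$, called a block, such that
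\begin{enumerate}
\item[i.] for $x\in\mathcal X$, the transform $\widehat x$ is supported on $u+\phi(\F_2^d)$, and $N\widehat x(u)\in\pi R$;
\item[ii.] $G_{\mathcal X}(w,w')=0$ for $w\ne w'$, and $G_{\mathcal X}(u,u)=4PI_4$;
\item[iii.] for $w=u+\phi(v)$ with $v\ne0$, we have $G_{\mathcal X}(w,w)=[\alpha+\beta\omega]$, where
\[
 \alpha\in4\Z,\qquad\beta\in2\Z,\qquad|\beta|\le\alpha\le32P\tau(v)^2.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $y\in\{y_+,y_-\}$. Since $P$ is odd, so is $a=\|\pi\|_2^2$. Every coordinate of $\pi y$ is a signed sum of the coordinates of $\pi$, and is therefore odd. The definition of $\mathcal O$ gives $\|2\pi y/N-(1-\delta)y\|_\infty<\delta$. Hence
\[
 c_i:=N/2-y_i(\pi y)_i
\]
is an odd integer with $0<c_i<\delta N$.

Order $\F_2^d$ lexicographically, with the first coordinate most significant. Define $g:\F_2^d\to\{-1,1\}^4$ by letting its $i$th coordinate be $-y_i$ on the first $c_i$ points and $y_i$ elsewhere. Its Fourier coefficients on $\F_2^d$ are
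\[
 \widehat g(0)=\frac2N\pi y,\qquad \widehat g(v)=\frac2N\gamma(v)\quad(v\ne0),
\]
where $\gamma(v)_i$ is $-y_i$ times the sum of $\chi_v$ over the first $c_i$ points. This sum is odd. If $v$ has level $l$, split the ordered points into consecutive intervals of length $2^{d-l+1}$. On each interval, $\chi_v$ takes opposite constant values on the two halves. Thus $|\gamma(v)_i|\le\min\{c_i,2^{d-l}\}\le N\tau(v)$.

Write $g_\pm,\gamma_\pm$ for the objects obtained from $y_\pm$. Let $\mathcal X$ contain $N(a\mp2b)/8$ copies of each function
\[
 x(t)=\chi_u(t)\,\zeta^i g_\pm(\phi^\top t+t_0),\qquad 0\le i\le3,\quad t_0\in\F_2^d.
\]
The multiplicities are nonnegative integers, by \eqref{eq:size} and $8\mid N$. We have $\widehat x(u+\phi(v))=\chi_v(t_0)\zeta^i\widehat g_\pm(v)$, and all other coefficients vanish. This proves (i). Summing over $t_0$ gives $G_{\mathcal X}(w,w')=0$ for $w\ne w'$. By \eqref{eq:orbit}, $G_{\mathcal X}(u,u)$ is multiplication by
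\[
 \tfrac12\pi\bar\pi\big((a-2b)(4+2\omega)+(a+2b)(4-2\omega)\big)=4(a+b\omega)(a-b\omega)=4P.
\]
This proves (ii). The same calculation at $u+\phi(v)$ gives
\[
 \alpha=\sum_\pm(a\mp2b)\frac{\|\gamma_\pm(v)\|_2^2}2,\qquad
 \beta=\sum_\pm(a\mp2b)\frac{s(\gamma_\pm(v))}2.
\]
By \eqref{eq:odd}, both terms of $\alpha$ are $2$ modulo $4$, and both terms of $\beta$ are odd. Finally, \eqref{eq:size} gives $|\beta|\le\alpha\le4aN^2\tau(v)^2\le N^4\tau(v)^2\le32P\tau(v)^2$.
\end{proof}

\subsection{Exact orthogonality and locking}

\begin{theorem}\label{thm:locked}
Fix $\varepsilon\in(0,1/10)$ and let $D$ be even and sufficiently large. Let $h\le2^{\varepsilon D}$ be the order of a Hadamard matrix, and put $r=h2^{D+2}$. Then $\mathcal F(n,r)$ contains a locked matrix for some $n\ge r^{(1/2-3\varepsilon)r}$.
\end{theorem}

\begin{proof}
We have $r\le2^{1.1D+2}$ and $N^4\ge2^{1.4D-4}$. By Lemma~\ref{lem:primes} and \eqref{eq:size}, there are admissible elements $\pi_{j,u}$, for $1\le j\le h$ and $u\in\mathcal U$, with distinct prime norms $P_{j,u}>r$. Let $Q$ be the product of all these primes.

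\emph{The lists.} Fix $j$. We construct a list $\mathcal X_j$ with
\begin{equation}\label{eq:iso}
 G_{\mathcal X_j}(w,w)=4QI_4,\qquad G_{\mathcal X_j}(w,w')=0\quad(w\ne w').
\end{equation}
For each $u\in\mathcal U$, take $Q/P_{j,u}$ blocks for $\pi_{j,u}$, letting $\phi$ run cyclically through $\Phi_u$. Since $Q/P_{j,u}\ge2^{|\mathcal U|-1}\ge D!$, each entry of $\Phi_u$ is used at most $2Q/(P_{j,u}|u|!)$ times.

By Lemma~\ref{lem:flats}(i), only the blocks chosen for $u$ contribute at $u\in\mathcal U$. Their total is $4QI_4$. At $w\notin\mathcal U$, Lemma~\ref{lem:block}(iii) and \eqref{eq:load} show that the total is $[\alpha+\beta\omega]$, with
\[
 \alpha\in4\Z,\qquad\beta\in2\Z,\qquad|\beta|\le\alpha\le Q.
\]
We complete this total with functions $t\mapsto\chi_w(t)y$, which affect only the entry $(w,w)$. First take $|\beta|/2$ copies for each of the four vectors $y=\zeta^iy_\pm$, choosing the sign opposite to that of $\beta$. The total becomes $(\alpha+2|\beta|)I_4$. Then take $Q-\alpha/4-|\beta|/2\ge0$ copies for each row $y$ of a fixed Hadamard matrix $H_4$ of order four. Doing this for every $w\notin\mathcal U$ gives \eqref{eq:iso}.

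No block contributes at the all-ones frequency $\mathbf 1$. Hence, for every $x\in\mathcal X_j$, the vector $\widehat x(\mathbf 1)$ is zero or a row of $H_4$.

\emph{The matrix.} Let $H$ be a Hadamard matrix of order $h$. Index the $r$ columns by triples $(j',t,i)$ with $1\le j'\le h$, $t\in\F_2^D$, and $0\le i\le3$. For each $j$ and each $x\in\mathcal X_j$, give $B$ a row with entries $H_{jj'}x(t)_i$. By \eqref{eq:iso} and Fourier inversion, $\sum_{x\in\mathcal X_j}x(t)x(t')^\top$ equals $2^{D+2}QI_4$ if $t=t'$ and vanishes otherwise. Since $H^\top H=hI_h$, we get $B^\top B=rQI_r$. All entries of $B$ are signs, so it has $n=rQ$ rows and belongs to $\mathcal F(n,r)$.

\emph{Locking.} Regard $c\in\Z^r$ as a function $c(j',t)\in R$, and define
\[
 z_{j,w}(c)=\sum_{j',t}H_{jj'}\chi_w(t)c(j',t)\in R.
\]
On a row arising from $x\in\mathcal X_j$, this equals $(r/4)\widehat x(w)$. On rows arising from the other lists it vanishes. By linearity, every $c\in\Lambda(B)$ satisfies $Nz_{j,u}(c)\in\pi_{j,u}R$ for $u\in\mathcal U$. Taking norms, and using the observation about $\widehat x(\mathbf 1)$, we obtain
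\begin{equation}\label{eq:cong}
 P_{j,u}\mid\Nm\big(z_{j,u}(c)\big)\quad(u\in\mathcal U),\qquad H_4z_{j,\mathbf 1}(c)\in r\Z^4.
\end{equation}
Suppose that $c=ke_p\in\Lambda(B)$, where $p=(j',t,i)$. Then $z_{j,w}(c)=\pm k\zeta^i$ for all $j,w$. By \eqref{eq:cong}, $k$ is divisible by $r$ and by every $P_{j,u}$. These numbers are pairwise coprime, so $n\mid k$. Thus $B$ is locked.

\emph{Size.} By \eqref{eq:size},
\[
 \log_2n\ge h|\mathcal U|(4d-5)\ge(1-\varepsilon)\frac r4\big(2(1-3\varepsilon)D-9\big).
\]
Since $\log_2r\le(1+\varepsilon)D+2$, this is at least $(1/2-3\varepsilon)r\log_2r$ for large $D$.
\end{proof}

The choices $h=1,2$ cover every large power of two $r$.

\section{Sharp Thresholds and Local Search}

\begin{theorem}\label{thm:main}
As $r\to\infty$,
\[
 m^*(r)=r^{(1/2+o(1))r},\qquad n^*(r)=r^{(1/2+o(1))r}.
\]
\end{theorem}

\begin{proof}
Theorem~\ref{thm:upper} gives both upper bounds.

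For the lower bounds, fix $\varepsilon$ and choose an even $D$ with $\log r\le r/2^{D+2}<4\log r$. Hadamard matrices of order $q+1$ exist for all primes $q\equiv3\pmod4$ \cite{Pa}. By the prime number theorem for progressions, some Hadamard order $h\le r/2^{D+2}$ has $r_0:=h2^{D+2}=(1-o(1))r$. Theorem~\ref{thm:locked} supplies a locked $B\in\mathcal F(n_0,r_0)$ with
\[
 n_0\ge r^{(1/2-3\varepsilon-o(1))r}.
\]

By Lemma~\ref{lem:lock}, every switch of $B$ negates a whole column, and the result is again locked. Negating two rows of $B$ therefore gives an unreachable matrix of the same parity. Hence $n^*(r)>n_0$.

Next, append every vector of $\{-1,1\}^{r-r_0}$ to every row of $B$, and stack any number of copies of the result. This gives $X\in\mathcal F(n,r)$ for arbitrarily large $n$. By Lemma~\ref{lem:lock}, no sequence of switches of size less than $n_0$ changes the first $r_0$ columns. Negating the first column preserves parity, so $m^*(r)\ge n_0$. Since $\varepsilon$ was arbitrary, the theorem follows.
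\end{proof}

\begin{remark}
Let $\bar B\in\mathcal F(n,r)$ be a stack of copies of a locked matrix with $n_0$ rows, and consider the projection objective $f(X)=\|X+\bar B\|_F^2$. Its minimum is zero, attained at the matrix $-\bar B$ of the same parity. The matrix $\bar B$ is the unique worst feasible point. Yet $\mathcal N_m(\bar B)$ is empty for every $m<n_0$, so the local search stops there.
\end{remark}

One might try to escape by changing several columns at once. A bounded number of columns does not remove the superexponential barrier.

\begin{proposition}
Fix $k\ge1$, and let $B$ be the matrix constructed in Theorem~\ref{thm:locked} with $\varepsilon\le1/(2k)$. If $X\in\mathcal F(n,r)$ differs from $B$ in at most $k$ columns, then each altered column differs in at least $k^{-1}r^{r/(k2^{k+5})}$ entries.
\end{proposition}

\begin{proof}
Suppose that column $p$ differs in $m>0$ entries, and put $c=B^\top(B_{\cdot p}-X_{\cdot p})/2\in\Lambda(B)$. Then $c_p=m$ and $\|c\|_\infty=m$, and $c_q=0$ for every unaltered column $q$. Orthogonality of $H$ and of the characters gives
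\[
 \sum_{j,w}\|z_{j,w}(c)\|_2^2=\frac r4\|c\|_2^2.
\]
Each term is at most $\|c\|_1^2\le k\|c\|_2^2$, so at least $r/(4k)$ terms are nonzero. At most $\varepsilon r/4\le r/(8k)$ pairs $(j,w)$ have $w\notin\mathcal U$.

Each $z_{j,w}(c)$ is a signed sum of at most $k$ fixed elements, and so takes at most $2^k$ values. Some $z\ne0$ therefore equals $z_{j,u}(c)$ for at least $r/(k2^{k+3})$ pairs with $u\in\mathcal U$. By \eqref{eq:cong}, $\Nm(z)$ has that many distinct prime factors exceeding $r$. Hence
\[
 r^{r/(k2^{k+3})}\le\Nm(z)\le\|z\|_1^4\le(km)^4.\qedhere
\]
\end{proof}

\section{Conclusion}

For large $n$, balanced switches connect each parity class of the binary orthogonal feasible set. Size four is enough for almost all matrices, while covering all of them requires size $r^{(1/2+o(1))r}$. The number of rows beyond which unrestricted switches always suffice has the same order. The obstruction is a family of congruences satisfied by the rows.

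Three questions remain. We have not determined the thresholds within a factor $e^{O(r)}$. Our locked matrices exist only for the column counts in Theorem~\ref{thm:locked}, which is why $n^*(r)$ refers to at most $r$ columns; it is open whether they exist at this size for every large $r$. Finally, the sharp exponent for moves in $k\ge2$ columns is unknown.

\end{document}
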